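\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Om}{\Omega}
\newcommand{\Gam}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\data}{\mathcal{I}}
\newcommand{\form}{\mathfrak{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Closed-Form Output-Feedback Control of Constant-Coefficient Reaction--Diffusion PDEs from Arbitrary Boundary Patches of Lipschitz Domains: A Relay Approach}
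\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct finite-dimensional, linear, time-invariant boundary controllers with closed-form gains for the constant-coefficient reaction-diffusion equation on any bounded Lipschitz domain $D\subset\R^n$, $n\ge2$. The decay rate is arbitrary. Actuation and sensing are confined to two arbitrary open boundary patches, which may be small and disjoint. This removes the compatibility and collocation hypotheses of Vazquez's target-domain theorems, as well as the online solution of PDEs. The controller imitates interior actuators and sensors by relaying them to the boundary along tubes. With the same rate and prefactor, the design also stabilizes every Lipschitz subdomain $\Om\subset D$ whose boundary inside $D$ carries Dirichlet or uniformly positive Robin conditions, using actuators and sensors only where the tubes meet $\partial\Om$. Under Dirichlet conditions $\Om$ may be any open subset. Outside the tubes, the diffusion and the reaction may be unknown and time-varying, and the reaction nonlinear, within any prescribed ellipticity and Lipschitz bounds. Inside them, a small explicit mismatch is tolerated. We give two alternative layouts. In the first, the tubes have arbitrarily small volume and one controller serves all these plants. In the second, finitely many integrals over $\Om$ are used and the controller dimension is polynomial in the decay rate. The gains can be very large, and no numerical efficiency is claimed.
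\end{abstract}

\section{Introduction}\label{sec:intro}

Backstepping stabilizes the equation $u_t=\eps\Delta u+\lambda u$ with closed-form boundary gains on intervals~\cite{krstic} and on balls~\cite{nball}, and it has recently been studied on domains with graph-monotone boundaries~\cite{belhadjoudja}. On a general domain, boundary stabilizability has long been known~\cite{triggiani,curtain}, but the gains come from an eigenproblem or a Riccati equation posed on that domain.

Vazquez~\cite{vazquez} avoids this computation by embedding the physical domain $\Om$ in a \emph{target domain} $D$ for which a design is already available, and simulating the equation on $D\setminus\overline\Om$. His stability-transfer theorem gives
\begin{equation}\label{eq:old}
\|u(t)\|_{L^2(\Om)}\le C_De^{-ct}\|u_0\|_{L^2(\Om)}
\end{equation}
under state feedback, with $C_D$ and $c$ independent of $\Om$. A second theorem gives output feedback for ball targets and compatible $H^1$ data. Both require all of $\partial\Om\cap D$ to be actuated and measured. Since the closed-form targets in~\cite{vazquez} are balls and rectangles, a plant with a curved uncontrolled wall is out of their reach. Sensing away from the actuated boundary, non-Lipschitz interfaces, and a margin for model mismatch are left open there.

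We show that every bounded Lipschitz domain in dimension $n\ge2$, with any actuated patch and any measured patch, is a closed-form target (Theorem~\ref{thm:main}). Taking $\Om=D$ eliminates the compatibility conditions. Letting $\Om$ vary inside $D$ gives the shape-independent estimate \eqref{eq:old} by finite-dimensional output feedback, for all $L^2$ data. In one version of the design the controller itself, and not only the estimate, is independent of $\Om$. Table~\ref{tab:compare} compares the two results.

\begin{table}[t]
\caption{Closed-form output feedback by domain extension and by relays.}
\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
 & Domain extension~\cite{vazquez} & Theorem~\ref{thm:main}\\
\midrule
Target $D$ & ball or rectangle & any bounded Lipschitz domain\\
Actuation & all of $\partial\Om\cap D$ & tube crossings; any patch if $\Om=D$\\
Sensing & all of $\partial\Om\cap D$ & tube crossings; any patch if $\Om=D$\\
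Controller state & two PDEs & finite-dimensional\\
Dependence on $\Om$ & PDE on $D\setminus\overline\Om$ & none (thin layout), or finitely many integrals (wide layout)\\
Dirichlet plants & Lipschitz & any open subset of $D$\\
Model mismatch & not quantified & small on the tubes, any prescribed bound elsewhere\\
\bottomrule
\end{tabular}
\end{table}

\emph{The relay.} If small actuators and sensors could be spread through the interior, proportional feedback would stabilize the plant whatever its shape. We imitate such devices from the boundary. To imitate a source $\phi$, we construct a field $p$ that is supported in a tube running from outside $D$ to the support of $\phi$, and that solves the equation with this source up to a small error. We apply the boundary values of $p$ to the plant. Then $w=u-p$ has homogeneous boundary conditions and is driven by the source $-\phi$. Since $p$ vanishes outside the tube, it does not depend on the walls or on the coefficients there. By Green's formula, fields of the same kind turn boundary measurements into interior averages.

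\emph{Relation to earlier designs.} For one known plant, the existence of a finite-dimensional boundary compensator is not new~\cite{curtain}. Recent multidimensional designs use spectral truncation~\cite{feng,lmp}, matrix inequalities in an eigenbasis~\cite{wang}, or Galerkin approximation and Riccati equations, with robustness to small perturbations~\cite{natarajan}. Lipschitz nonlinearities are considered in~\cite{wang}, where the admissible constant is limited by matrix inequalities, and in~\cite{liu}, with measurements on interior hypersurfaces. These syntheses are carried out on the plant's own domain. To our knowledge, none gives closed-form gains for arbitrary patches of an arbitrary Lipschitz domain, or one controller for all Dirichlet plants inside a given domain.

Several ingredients are borrowed. The idea of a containing domain with shape-independent constants is from~\cite{vazquez}. Interior feedback through local averages is due to Azouani and Titi~\cite{azouani}. Moving a singularity along a curve is Runge's device~\cite{runge}; its relation to unique continuation is in~\cite{lax}, and Ikehata's probe method~\cite{ikehata} uses it to reach interior points from boundary data. The expansion in time derivatives is that of the flatness approach~\cite{laroche,martin}. Subtracting a lifting of the input goes back to Fattorini~\cite{fattorini}. Liftings supported in subdomains appear in~\cite{wang}, and the dual change of variables for a filtered output appears in~\cite{feng,natarajan}.

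\emph{What is explicit and what it costs.} By \emph{closed-form} we mean that, once chains of balls have been drawn in $D$, the gains are finite sums of derivatives of elementary radial functions, multiplied by a cutoff, and their parameters are fixed by explicit inequalities. No eigenproblem, matrix equation or boundary value problem is solved, offline or online. The price is size. The gains can be enormous and the mismatch margin on the tubes correspondingly small. We do not claim a better prefactor than that of~\cite{vazquez} where both designs apply.

\emph{Contributions.} First, we give a formula for a finite-dimensional relay along an arbitrary chain of balls, with an error bound. Second, we prove that relays transfer the stability of the interior feedback to the boundary-controlled plant, uniformly in the shape and the uncertain coefficients. Third, we construct a thin and a wide layout on every Lipschitz target. The thin layout extends to rough targets with Dirichlet conditions and, without the closed form, to known bounded reaction coefficients.

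\emph{Organization.} Section~\ref{sec:relays} constructs the relays. Section~\ref{sec:framework} describes the plants and the controller, and Section~\ref{sec:stability} proves the transfer estimate. Section~\ref{sec:main} contains the main theorem and its extensions. Section~\ref{sec:conclusions} lists open questions.

\section{Closed-Form Relays Along Chains of Balls}\label{sec:relays}

Fix $n\ge2$, $\eps>0$, $\lambda\ge0$, a rate $c>0$, and a bounded open set $D\subset\R^n$. Put $L=\eps\Delta+\lambda$ and $\mu=(\lambda+c)/\eps$. The volume of a ball of radius $r$ is $|B_r|$, and $C_n$ denotes constants depending only on $n$.

\subsection{Filters and relays}

Given an order $m\ge1$ and a lag $\tau>0$, let $\nu=(m+1)/\tau$. Index $\R^{m+1}$ by $0,\dots,m$, and let $S$ be the shift, $(S\xi)_0=0$ and $(S\xi)_i=\xi_{i-1}$. Set
\begin{equation}\label{eq:filter}
J=\nu(S-I)-cI,\qquad b=(\nu,0,\dots,0)^T,\qquad l=(0,\dots,0,1)^T.
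\end{equation}
The components of $e^{t(J+cI)}b$ are
\begin{equation}\label{eq:densities}
F_i(t)=\nu e^{-\nu t}(\nu t)^i/i!,\qquad 0\le i\le m.
\end{equation}
Each $F_i$ is a probability density on $(0,\infty)$, and $F_m$ has mean $\tau$.

\begin{definition}[Relay]\label{def:relay}
Let $W\subset\R^n$ be open and $\phi\in L^2(D)$. A \emph{relay} for $\phi$ in $W$, of order $m$ and lag $\tau$, is a vector $P=(P_0,\dots,P_m)^T$ of real functions that are $C^{1,1}$ near $\overline D$ and vanish outside a compact subset of $W$, with $P_0=0$. Its \emph{residual} is
\begin{equation}\label{eq:residual}
R=J^TP-LP-\phi\,l .
\end{equation}
Its \emph{defect} is $\sum_i\|R_i\|_{L^2(D)}$, and its \emph{size} is $\sum_i\|P_i\|_{H^1(D)}$.
\end{definition}

If $\dot\xi=J\xi+b\,e(t)$ and $p=P\cdot\xi$, then $P\cdot b=0$ gives
\begin{equation}\label{eq:relay-id}
p_t-Lp=\phi\,\xi_m+R\cdot\xi\qquad\text{in }D.
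\end{equation}
So, when the lag and the defect are small, $p$ is generated by a source close to $e(t)\phi$.

\subsection{Chains and a rational curve}

\begin{definition}[Chain]\label{def:chain}
An \emph{$r$-chain} is a family of open balls $B(x_i,r_i)$, $0\le i\le\ell$, with $\ell\ge1$, such that $B(x_0,r_0)\cap D=\emptyset$, all $r_i\ge4r$, and
\[
\tfrac23\le r_i/r_{i-1}\le\tfrac32,\qquad |x_i-x_{i-1}|\le r_i/200\qquad(1\le i\le\ell).
\]
The chain \emph{ends} at $x_\ell$. Its \emph{tube} is the union of the balls.
\end{definition}

To a chain we attach
\begin{equation}\label{eq:curve}
\gamma(\zeta)=x_0+\sum_{i=1}^{\ell}\frac{\zeta}{1+2^i(1-\zeta)}\,(x_i-x_{i-1}),\qquad \rho=1+2^{-\ell-2}.
\end{equation}
This $\mathbb C^n$-valued function is holomorphic near $|\zeta|\le\rho$, with $\gamma(0)=x_0$ and $\gamma(1)=x_\ell$. It maps the whole disk close to the chain.

\begin{lemma}[The curve follows the chain]\label{lem:curve}
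For each $|\zeta|\le\rho$ there is an index $k$ with $|\gamma(\zeta)-x_k|\le r_k/8$. If $|\zeta|\le1/2$, one can take $k=0$.
\end{lemma}

\begin{proof}
Put $s=1-\zeta$ and $t_i=\zeta/(1+2^is)$. Since $\re s\ge-2^{-\ell-2}$, we have $|1+2^is|^2\ge\frac12+4^i|s|^2$. Let $k$ be the number of $i\in\{1,\dots,\ell\}$ with $2^i|s|<1$. It is zero if $|\zeta|\le1/2$. Then
\[
|1-t_i|\le\sqrt2\,(1+2^i)|s|\le3\cdot2^{i-k}\quad(i\le k),\qquad
|t_i|\le\frac{\rho}{2^i|s|}\le3\cdot2^{k-i}\quad(i>k).
\]
Now $\gamma(\zeta)-x_k=\sum_{i\le k}(t_i-1)(x_i-x_{i-1})+\sum_{i>k}t_i(x_i-x_{i-1})$ and $r_i\le(3/2)^{|i-k|}r_k$. Hence
\[
|\gamma(\zeta)-x_k|\le\frac{3r_k}{200}\sum_{j\in\mathbb Z}(3/4)^{|j|}=\frac{21r_k}{200}\le\frac{r_k}{8}.\qedhere
\]
\end{proof}

\subsection{The explicit profiles}

Let $g_0=|B_r|^{-1/2}\mathbf 1_{[0,r]}$ and define
\begin{equation}\label{eq:radial}
g_k(s)=\int_0^s\!\int_0^t(t'/t)^{n-1}g_{k-1}(t')\,dt'\,dt\quad(k\ge1),\qquad \Phi_k(x)=g_k(|x|)\quad(k\ge0).
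\end{equation}
On each side of $s=r$, the function $g_k$ is a finite combination of powers and powers times a logarithm. For $k\ge1$ we have $\Phi_k\in C^{1,1}_{\rm loc}(\R^n)$ and $\Delta\Phi_k=\Phi_{k-1}$.

\begin{lemma}[Complex extension]\label{lem:potential}
Each $\Phi_k$ extends holomorphically from $\{|x|>r\}$ to $\mathcal U=\{y\in\mathbb C^n:|\re y|>r+|\im y|\}$. If $k\ge1$, $d\ge r$, $y\in\mathcal U\cup\R^n$ and $|y|\le d$, then
\begin{equation}\label{eq:Mk}
|\Phi_k(y)|\le M_k:=|B_r|^{-1/2}\frac{(2d)^{2k}}{(2k)!},\qquad|\nabla\Phi_k(y)|\le\frac krM_k .
\end{equation}
\end{lemma}

\begin{proof}
On the half-plane $\re s>r$, set $g_0=0$ and take the integrals in \eqref{eq:radial} along the broken line from $0$ through $r$ to $s$. By induction, $g_k$ is holomorphic there. The modulus increases along this line, so $|t'/t|\le1$. If $\varsigma\le2|s|$ is the length of the line, induction gives
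\[
|g_k(s)|\le|B_r|^{-1/2}\frac{\varsigma^{2k}}{(2k)!},\qquad|g_k'(s)|\le|B_r|^{-1/2}\frac{\varsigma^{2k-1}}{(2k-1)!}.
\]
The same bounds hold for $s\in[0,r]$ with $\varsigma=s$. For $y\in\mathcal U$ we have $\re\sum_iy_i^2>r^2$, so the principal root $s=(\sum_iy_i^2)^{1/2}$ satisfies $\re s>r$ and $|s|\le|y|$. Set $\Phi_k(y)=g_k(s)$. Then $\nabla\Phi_k=g_k'(s)y/s$ with $|y/s|\le d/r$, and \eqref{eq:Mk} follows. For real $y\ne0$ we have $|y/s|=1\le d/r$.
\end{proof}

Let $W$ be the tube of an $r$-chain, $d$ its diameter, and $W_0=\bigcup_i\overline{B(x_i,r_i/2)}$. Mollifying the indicator of $\bigcup_iB(x_i,3r_i/4)$ at radius $r/2$ gives a cutoff $\chi\in C_c^\infty(W)$ with $0\le\chi\le1$, $\chi=1$ near $W_0$, $|\nabla\chi|\le C_n/r$ and $|\Delta\chi|\le C_n/r^2$. On the neighborhood $\{|x-x_0|>r_0/2\}$ of $\overline D$, define
\begin{align}
\Psi_k(x)&=\Phi_k(x-x_\ell)-\sum_{i=0}^m\frac1{i!}\,\partial_\zeta^i\bigl[\Phi_k(x-\gamma(\zeta))\bigr]_{\zeta=0},\label{eq:Psi}\\
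P(x)&=-\frac{\chi(x)}{\eps}\sum_{k=1}^m\Psi_k(x)\,A^{k-1}l,\qquad A=\frac{J^T-\lambda I}{\eps}.\label{eq:P}
\end{align}

\begin{proposition}[Closed-form relay]\label{prop:relay}
Formula \eqref{eq:P} is a relay in $W$ for $\phi=|B_r|^{-1/2}\mathbf 1_{B(x_\ell,r)}$. With $\alpha=\mu+2(m+1)/(\eps\tau)$,
\begin{align}
\text{\rm defect}&\le C_n(d/r)^{n/2+2}\Bigl[2^\ell\rho^{-m}e^{2d\sqrt\alpha}+\frac{(8d^2\alpha)^m}{(2m)!}\Bigr],\label{eq:defect}\\
\text{\rm size}&\le C_n\,\eps^{-1}(d/r)^{n/2}d^2(1+r^{-1})\,2^me^{2d\sqrt\alpha}.\label{eq:size}
\end{align}
In particular, for each fixed lag the defect tends to zero as $m\to\infty$.
\end{proposition}

\begin{proof}
The matrix $A$ is upper bidiagonal, so only the last $k$ components of $A^{k-1}l$ can be nonzero. Hence $P_0=0$. The operator norm of $A$ on $\ell^1$ is at most $\alpha$.

The sum in \eqref{eq:Psi} is a real constant-coefficient differential operator, independent of $k$, applied to $\Phi_k(x-x_0)$. Therefore $\Delta\Psi_k=\Psi_{k-1}$ and $\Psi_0=\phi=\chi\phi$ almost everywhere in $D$. Since $J^TP-LP=\eps(AP-\Delta P)$, the residual telescopes to
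\begin{equation}\label{eq:R-formula}
R=\sum_{k=1}^m\bigl(2\nabla\chi\cdot\nabla\Psi_k+\Psi_k\Delta\chi\bigr)A^{k-1}l-\chi\Psi_m\,A^ml .
\end{equation}

Suppose that $x\in W$, $|x-x_i|>r_i/2$ and $|\gamma(\zeta)-x_i|\le r_i/8$ for some $i$. Then $y=x-\gamma(\zeta)$ satisfies $|\re y|-|\im y|>r_i/4\ge r$ and $|y|\le|x-x_i|+r_i/8\le d$, so Lemma~\ref{lem:potential} applies to $y$. By Lemma~\ref{lem:curve}, this covers two cases.

First, it covers $x\in W\cap D$ and $|\zeta|\le1/2$. Cauchy's estimate bounds the $i$th term of the sum in \eqref{eq:Psi} by $2^iM_k$, and its gradient by $2^ikM_k/r$. Thus
\begin{equation}\label{eq:large}
|\Psi_k|\le2^{m+1}M_k,\qquad|\nabla\Psi_k|\le2^{m+1}kM_k/r\qquad\text{in }W\cap D.
\end{equation}
Second, it covers $x\in W\setminus W_0$ and $|\zeta|\le\rho$. For such $x$, $\Psi_k(x)$ is the Taylor remainder at $\zeta=1$ of a function that is holomorphic and bounded by $M_k$ on that disk. Since $\sum_{i>m}\rho^{-i}=2^{\ell+2}\rho^{-m}$,
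\begin{equation}\label{eq:small}
|\Psi_k|\le2^{\ell+2}\rho^{-m}M_k,\qquad|\nabla\Psi_k|\le2^{\ell+2}\rho^{-m}kM_k/r\qquad\text{in }W\setminus W_0.
\end{equation}

The derivatives of $\chi$ vanish near $W_0$. So we may use \eqref{eq:small} for the sum in \eqref{eq:R-formula}, and \eqref{eq:large} for its last term and for \eqref{eq:P}. Together with
\[
|W|^{1/2}M_k\le(d/r)^{n/2}\frac{(2d)^{2k}}{(2k)!},\qquad
\sum_{k\ge1}k\,\frac{(2d)^{2k}}{(2k)!}\,\alpha^{k-1}\le2d^2e^{2d\sqrt\alpha},
\]
this proves \eqref{eq:defect} and \eqref{eq:size}. Finally, $\alpha=O(m)$ and $(2m)!\ge(2m/e)^{2m}$, so both terms in \eqref{eq:defect} tend to zero.
\end{proof}

\section{The Relay Framework}\label{sec:framework}

From now on the target $D$ is a bounded, connected Lipschitz domain. The actuated patch $\Sigma_c$ and the measured patch $\Sigma_m$ are nonempty relatively open subsets of $\partial D$.

\subsection{The physical plant}

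The plant occupies a set $\Om\subset D$, with $\Om=D$ allowed. Either $\Om$ is a Lipschitz domain with a measurable partition $\partial\Om=\Gam_0\cup\Gam_1$, or $\Om$ is an arbitrary open set and $\Gam_0=\partial\Om$, $\Gam_1=\emptyset$. The dynamics are
\begin{align}
u_t&=\operatorname{div}(a(t,x)\nabla u)+\lambda u+f(t,x,u)&&\text{in }\Om,\label{eq:plant}\\
u&=U&&\text{on }\Gam_0,\label{eq:bc0}\\
a\nabla u\cdot n_\Om+\beta u&=U&&\text{on }\Gam_1,\label{eq:bc1}
\end{align}
where $n_\Om$ is the outward normal. The \emph{nominal} plant has $a=\eps I$ and $f=0$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Om)$, and abbreviate $f(t,x,u)$ to $f(u)$. We fix an arbitrary uncertainty bound $\Lambda\ge\max\{\eps,1/\eps\}$.

\subsection{Layouts and admissibility}

Let $\|g\|_{BV}$ be the sum of the $L^1$ norm and the total variation of $g$ in $D$. Since $D$ is Lipschitz, there is a constant $S_D$ with $\|g\|_{L^{n/(n-1)}(D)}\le S_D\|g\|_{BV}$~\cite[Ch.~5]{evans}.

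\begin{definition}[Layout]\label{def:layout}
A \emph{layout} consists of
(i) disjoint open cubes $Q_1,\dots,Q_N\subset D$ of side $h$;
(ii) an actuator ball and a sensor ball of radius $r$ in each $Q_j$, possibly equal, with $L^2$-normalized indicators $\phi_j$ and $\psi_j$;
(iii) for each of these balls, an $r$-chain ending at its center.
The union $W_c$ of the actuator tubes and the union $W_m$ of the sensor tubes must satisfy $W_c\cap\partial D\subset\Sigma_c$ and $W_m\cap\partial D\subset\Sigma_m$. Put
\begin{equation}\label{eq:kappa}
\vartheta=\frac{|B_r|}{h^n},\qquad\kappa=\frac{2(\lambda+c+\Lambda+1)}{\vartheta},\qquad
\omega=\sqrt n\,h+S_D\Bigl|D\setminus\bigcup_jQ_j\Bigr|^{1/n}.
\end{equation}
The layout is \emph{fine} if $16\Lambda^2\kappa\omega\le1$.
\end{definition}

A layout makes no reference to $\Om$. Its balls may lie inside $\Om$, outside it, or across its boundary.

\begin{assumption}[Admissible plant]\label{ass:plant}
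With the margin $\delta>0$ defined in \eqref{eq:delta} below:
\begin{itemize}
\item[(i)] $a$ is measurable and symmetric, with $\Lambda^{-1}I\le a\le\Lambda I$; $f$ is measurable and $\Lambda$-Lipschitz in $u$, with $f(t,x,0)=0$;
\item[(ii)] $\beta\in L^\infty(\Gam_1)$ is nonnegative, and $\beta\ge\Lambda^{-1}$ on $\Gam_1\cap D$;
\item[(iii)] for $x\in\Om\cap(W_c\cup W_m)$, $|a-\eps I|\le\delta$ and $f$ is $\delta$-Lipschitz in $u$.
\end{itemize}
\end{assumption}

The nominal plant satisfies (i) and (iii). Condition (ii) allows any mixture of Dirichlet and Neumann conditions on $\partial\Om\cap\partial D$, hence on the whole boundary when $\Om=D$.

\subsection{The coupled system}\label{sec:controller}

Given a fine layout, set
\begin{equation}\label{eq:sigma}
\sigma=(80\Lambda\kappa^2N)^{-1},\qquad\tau=\sigma^2 .
\end{equation}
All relays have lag $\tau$. First choose relays $P^j$ for $\phi_j$ in $W_c$, of a common order $m$, with defects at most $\sigma$. Let $G\ge1$ bound their sizes. Then choose relays $\tilde P^j$ for $\psi_j$ in $W_m$, of a common order $\tilde m$, with defects at most $\sigma/G$. Let $\tilde G\ge1$ bound their sizes. Proposition~\ref{prop:relay} supplies both families, and \eqref{eq:defect}--\eqref{eq:size} tell us which orders suffice. The residuals are $R^j$ and $\tilde R^j$, and $(\tilde J,\tilde b,\tilde l)$ is the filter \eqref{eq:filter} of order $\tilde m$. The margin is
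\begin{equation}\label{eq:delta}
\delta=\sigma/(G\tilde G).
\end{equation}

The measured outputs are
\begin{equation}\label{eq:output}
y^j=\int_{\partial\Om\cap W_m}\bigl(\tilde P^j\,a\nabla u\cdot n_\Om-\eps u\,\partial_{n_\Om}\tilde P^j\bigr)\,dS\in\R^{\tilde m+1},\qquad 1\le j\le N.
\end{equation}
By \eqref{eq:bc0}--\eqref{eq:bc1}, only the flux has to be measured on $\Gam_0\cap W_m$, and only the trace on $\Gam_1\cap W_m$. With measurement noise $q=(q^j)_j\in L^2_{\rm loc}([0,\infty))$, the controller is
\begin{align}
\dot z^j&=\tilde J^Tz^j+y^j+q^j-\ip{p}{\psi_j}\,\tilde l,\label{eq:z}\\
\dot\xi^j&=J\xi^j+\kappa\,(\tilde b\cdot z^j)\,b,\qquad p=\sum_{j=1}^NP^j\cdot\xi^j,\label{eq:xi}\\
U&=p\ \text{ on }\Gam_0,\qquad U=\eps\,\partial_{n_\Om}p+\beta p\ \text{ on }\Gam_1.\label{eq:U}
\end{align}
It is linear, time-invariant and strictly proper, and has dimension $N(m+\tilde m+2)$. The input vanishes outside $\partial\Om\cap W_c$. A boundary device evaluates the fixed profiles at its own position and uses the normal and the value of $\beta$ there. The rest of the geometry enters only through the last term of \eqref{eq:z}, that is, through the numbers $\ip{P^k_i}{\psi_j}$.

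\subsection{Weak solutions}

Let $V=H_0^1(\Om)$ if $\Gam_1=\emptyset$. Otherwise let $V$ consist of the $H^1(\Om)$ functions whose trace vanishes on $\Gam_0$. Put
\[
\|w\|_V^2=\|w\|^2+\|\nabla w\|^2+\int_{\Gam_1}\beta w^2\,dS,\qquad
\form(w,\varphi)=\ip{a\nabla w}{\nabla\varphi}+\int_{\Gam_1}\beta w\varphi\,dS .
\]
Uniformly in time,
\begin{equation}\label{eq:form}
|\form(w,\varphi)|\le\Lambda\|w\|_V\|\varphi\|_V,\qquad\form(w,w)\ge\Lambda^{-1}\|w\|_V^2-\|w\|^2 .
\end{equation}
For regular solutions, Green's formula turns \eqref{eq:output} into
\begin{equation}\label{eq:weak-output}
y^j=\frac d{dt}\ip{u}{\tilde P^j}-\ip{u}{L\tilde P^j}-\ip{f(u)}{\tilde P^j}+\ip{(a-\eps I)\nabla u}{\nabla\tilde P^j}.
\end{equation}
As usual for weak fluxes, we take this identity as the definition of $y^j$. It is a boundary quantity on any open set: by \eqref{eq:plant}, the right-hand side does not change when $\tilde P^j$ is modified on a compact subset of $\Om$.

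\begin{definition}\label{def:weak}
A \emph{weak solution} of the closed loop consists of $u\in C([0,\infty);L^2(\Om))\cap L^2_{\rm loc}([0,\infty);H^1(\Om))$ and continuous functions $\xi,z$ such that $u-p\in V$ for almost every $t$, and such that \eqref{eq:z}--\eqref{eq:U}, \eqref{eq:weak-output} and
\begin{equation}\label{eq:weak}
\frac d{dt}\ip u\varphi+\form(u,\varphi)=\ip{\lambda u+f(u)}{\varphi}+\int_{\Gam_1}U\varphi\,dS\qquad(\varphi\in V)
\end{equation}
hold in distributions on $(0,\infty)$.
\end{definition}

\section{Equivalence, Well-Posedness, and Uniform Stability}\label{sec:stability}

\subsection{Reduction to interior feedback}

\begin{proposition}[Equivalence and well-posedness]\label{prop:wellposed}
Let Assumption~\ref{ass:plant} hold. In the variables $w=u-p\in V$ and $v^j=z^j-\ip u{\tilde P^j}$, the closed loop is equivalent to
\begin{align}
\frac d{dt}\ip w\varphi+\form(w,\varphi)&=\Bigl\langle\lambda w+f(u)-\sum_j\bigl(\phi_j\xi^j_m+R^j\cdot\xi^j\bigr),\varphi\Bigr\rangle-\ip{(a-\eps I)\nabla p}{\nabla\varphi},\label{eq:w}\\
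\dot v^j&=\tilde J^Tv^j+\ip w{\psi_j}\tilde l+\ip u{\tilde R^j}-\ip{f(u)}{\tilde P^j}+\ip{(a-\eps I)\nabla u}{\nabla\tilde P^j}+q^j,\label{eq:v}\\
\dot\xi^j&=J\xi^j+e_jb,\qquad e_j=\kappa\,\tilde b\cdot v^j,\label{eq:xi2}
\end{align}
for all $\varphi\in V$, where $u=w+p$. There is a unique weak solution for every $u_0\in L^2(\Om)$, every controller state $(\xi_0,z_0)$ and every noise $q$.
\end{proposition}

\begin{proof}
For $\varphi\in V$ we have $\int_{\Gam_1}(\partial_{n_\Om}p)\varphi\,dS=\ip{\Delta p}{\varphi}+\ip{\nabla p}{\nabla\varphi}$. Both sides are zero when $V=H^1_0(\Om)$. Substituting this and \eqref{eq:relay-id} in \eqref{eq:weak} gives \eqref{eq:w}. Substituting \eqref{eq:weak-output} in \eqref{eq:z} and using $\tilde J^T\tilde P^j-L\tilde P^j=\psi_j\tilde l+\tilde R^j$ gives \eqref{eq:v}. Since $\tilde b\cdot\tilde P^j=0$, equation \eqref{eq:xi} becomes \eqref{eq:xi2}. Each step is reversible.

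The terms containing $f$ are globally Lipschitz on $L^2(\Om)\times\R^{N(m+\tilde m+2)}$. The remaining state-dependent terms define a bounded bilinear form on $V\times\R^{N(m+\tilde m+2)}$, measurable in time. This form satisfies a G{\aa}rding inequality, by \eqref{eq:form} and Young's inequality, because every term other than $\form$ contains at most one gradient of $w$ or $\varphi$. For such a form, Lions' theorem~\cite[Thm.~10.9]{brezis} gives a unique solution for every initial state in the pivot space and every source that is $L^2$ in time with values in the dual space. The contraction principle, on time intervals of a fixed small length, then includes $f$. The solution has $w\in C([0,T];L^2)\cap L^2(0,T;V)$ and $w_t\in L^2(0,T;V')$ for every $T$.
\end{proof}

If the lags, residuals, mismatch and noise were absent, the controller would contribute to \eqref{eq:w} exactly the term $-\Kop w$, where
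\[
\Kop w=\kappa\sum_j\ip w{\psi_j}\phi_j .
\]
The families $(\phi_j)$ and $(\psi_j)$ are each orthonormal in $L^2(D)$, so $\|\Kop\|\le\kappa$. The next lemma shows that this one interior feedback works for every shape.

\begin{lemma}[Shape-independent coercivity]\label{lem:coercive}
For a fine layout, an admissible plant and every $w\in V$,
\begin{equation}\label{eq:coercive}
\form(w,w)+\ip{\Kop w}w\ge\frac1{2\Lambda}\|w\|_V^2+(\lambda+c+\Lambda)\|w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Extend $w$ by zero to $D$ and put $g=w|w|$. The zero extension of a $W^{1,1}$ function on a Lipschitz domain is in $BV$, with jump given by its trace~\cite[Sec.~5.4]{evans}. If $V=H_0^1(\Om)$, the extension lies in $W^{1,1}(\R^n)$ for any open $\Om$. In both cases Assumption~\ref{ass:plant}(ii) gives
\[
\|g\|_{BV}\le\|w\|^2+2\|w\|\|\nabla w\|+\int_{\Gam_1\cap D}w^2\,dS\le2\Lambda\|w\|_V^2 .
\]
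Let $\Pi w$ equal the mean $\bar w_j$ of $w$ on each $Q_j$, and zero elsewhere. Choose $t_j$ so that $t_j|t_j|$ is the mean $\bar g_j$ of $g$ on $Q_j$. The inequality $|s-t|^2\le2\bigl|s|s|-t|t|\bigr|$ and the $L^1$ Poincar\'e inequality on a cube, with constant $\sqrt n\,h/2$, give
\[
\int_{Q_j}|w-\bar w_j|^2\le\int_{Q_j}|w-t_j|^2\le2\int_{Q_j}|g-\bar g_j|\le\sqrt n\,h\,|\nabla g|(Q_j),
\]
where $|\nabla g|$ is the variation measure. On $D\setminus\bigcup_jQ_j$ we apply the H\"older and Sobolev inequalities to $|g|=w^2$. Hence $\eta=\|w-\Pi w\|_{L^2(D)}$ satisfies $\eta^2\le\omega\|g\|_{BV}\le2\Lambda\omega\|w\|_V^2$.

By Bessel's inequality, the vectors $(\ip w{\phi_j})_j$ and $(\ip w{\psi_j})_j$ both lie within distance $\eta$ of $\mathbf w=(|B_r|^{1/2}\bar w_j)_j$. Moreover $|\mathbf w|^2=\vartheta\|\Pi w\|_{L^2(D)}^2=\vartheta(\|w\|^2-\eta^2)$, and $\vartheta\le1$. Therefore
\[
\kappa^{-1}\ip{\Kop w}w\ge|\mathbf w|^2-2|\mathbf w|\eta-\eta^2\ge\tfrac12|\mathbf w|^2-3\eta^2\ge\tfrac\vartheta2\|w\|^2-8\Lambda\omega\|w\|_V^2 .
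\]
Add \eqref{eq:form}, and use $\kappa\vartheta/2=\lambda+c+\Lambda+1$ and $8\Lambda\kappa\omega\le1/(2\Lambda)$.
\end{proof}

\subsection{Stability transfer}

\begin{theorem}[Transfer from the interior to the boundary]\label{thm:transfer}
Take a fine layout and the controller of Section~\ref{sec:controller}. For every admissible plant, every weak solution and all $t\ge0$,
\begin{equation}\label{eq:main}
\|u(t)\|+|\xi(t)|+|z(t)|\le Ce^{-ct}\Bigl[\|u_0\|+|\xi_0|+|z_0|+\Bigl(\int_0^te^{2cs}|q(s)|^2ds\Bigr)^{1/2}\Bigr].
\end{equation}
The constant $C$ is a universal polynomial in $\kappa,N,m,\tilde m,G,\tilde G$. In particular, it does not depend on the plant.
\end{theorem}

\begin{proof}
Multiply all signals in \eqref{eq:w}--\eqref{eq:xi2} by $e^{ct}$ and keep their names. This replaces $\lambda$, $J$, $\tilde J$ by $\lambda+c$, $J+cI$, $\tilde J+cI$. It replaces $f$ by $e^{ct}f(t,x,e^{-ct}\,\cdot)$, which has the same Lipschitz constants. The profiles and residuals are unchanged. We must show that the new state is bounded.

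Fix $T>0$, and let $\data$ be the bracket in \eqref{eq:main} at $t=T$. Write $A_1\preceq A_2$ for $A_1\le A_2+C\data$, where $C$ is a polynomial as in the statement and may change from line to line. Note that $\kappa\ge4$ and $2\Lambda+\lambda+c\le\kappa$, and that the two filter rates are at least $1$ and are bounded by such polynomials. All time norms are over $(0,T)$, and signals are extended by zero to negative times. Set
\[
X=\|w\|_{L^2(V)},\qquad Y=\|w_t\|_{L^2(V')},\qquad E=\|(e_j)_j\|_{L^2}.
\]

\emph{Step 1: the filters.} The nonzero entries of $e^{t(J+cI)}$ are the functions $F_i/\nu$, whose $L^2$ and $L^\infty$ norms are at most $1$. The same holds for the sensor filter, whose densities we call $\tilde F_i$. So the free responses of both filters are bounded by $C\data$. Up to its free response, $\xi_i^j=F_i*e_j$. Young's convolution inequality gives
\begin{equation}\label{eq:p-bound}
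\|\xi^j_i\|_{L^2}\preceq\|e_j\|_{L^2},\qquad\|p\|_{L^2(H^1)}\preceq G\sqrt N\,E,\qquad\|u\|_{L^2(H^1)}\preceq X+G\sqrt N\,E .
\end{equation}
An input in the $i$th component of \eqref{eq:v} reaches $e_j$ through convolution with $\kappa\tilde F_i$. Define $\hat e_j$ by
\[
e_j=\kappa\tilde F_{\tilde m}*\ip w{\psi_j}+\hat e_j .
\]
The profiles $\tilde P^j$ are supported in $W_m$, so Assumption~\ref{ass:plant}(iii) and \eqref{eq:delta} give
\[
\|\hat e_j\|_{L^2}\preceq\kappa\Bigl(\frac\sigma G+2\delta\tilde G\Bigr)\|u\|_{L^2(H^1)}=\frac{3\kappa\sigma}G\|u\|_{L^2(H^1)}.
\]
By \eqref{eq:p-bound}, $\|\hat e\|_{L^2}\preceq3\kappa N\sigma(X+E)$. Also $E\le\kappa X+\|\hat e\|_{L^2}$ and $3\kappa N\sigma\le1/2$. Hence $E\preceq(2\kappa+1)X$, and
\begin{equation}\label{eq:E-bound}
X+E\preceq3\kappa X,\qquad\|\hat e\|_{L^2}\preceq9\kappa^2N\sigma X .
\end{equation}

\emph{Step 2: the error in the plant equation.} The function $H=F_m*\tilde F_{\tilde m}$ is a probability density with mean $2\tau$. Let $\mathcal A(t):V\to V'$ be the operator of $\form$. Equation \eqref{eq:w} reads
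\begin{equation}\label{eq:w2}
w_t+\mathcal Aw-(\lambda+c)w-f(w)+\Kop(H*w)=\varrho .
\end{equation}
Apart from free responses, $\varrho$ is the sum of $-\sum_j\phi_j\,F_m*\hat e_j$, of $-\sum_jR^j\cdot\xi^j$, of $f(w+p)-f(w)$, and of the functional $-\ip{(a-\eps I)\nabla p}{\nabla\,\cdot}$. Because $p$ is supported in $W_c$, each of the last two has $V'$ norm at most $\delta\|p\|_{H^1}$. Using \eqref{eq:p-bound}, \eqref{eq:E-bound} and $\delta G\le\sigma$,
\begin{equation}\label{eq:rho}
\|\varrho\|_{L^2(V')}\preceq\|\hat e\|_{L^2}+(\sigma+2\delta G)\sqrt N\,E\preceq(9\kappa^2+9\kappa)N\sigma X\le12\kappa^2N\sigma X .
\end{equation}
The last expression is at most $X$. So \eqref{eq:w2} gives $Y\preceq(2\Lambda+\lambda+c+\kappa+1)X$, and therefore
\begin{equation}\label{eq:Y}
X+Y\preceq3\kappa X .
\end{equation}

\emph{Step 3: the lag.} Let $s>0$. On $(0,\min\{s,T\})$ we use $\|w(t)\|^2\le\|w(0)\|^2+2XY$. On $(s,T)$, the difference $w-w(\cdot-s)$ has norm at most $2X$ in $L^2(V)$ and at most $sY$ in $L^2(V')$. Since $\|\varphi\|^2\le\|\varphi\|_V\|\varphi\|_{V'}$,
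\[
\int_0^T\|w(t)-w(t-s)\|^2dt\le s\bigl(\|w(0)\|^2+4XY\bigr)\le s\bigl(\|w(0)\|+X+Y\bigr)^2 .
\]
Jensen's inequality gives $\int_0^\infty\sqrt s\,H(s)\,ds\le\sqrt{2\tau}=\sqrt2\,\sigma$. By Minkowski's inequality, \eqref{eq:Y} and $\|w(0)\|\le C\data$,
\begin{equation}\label{eq:lag}
\|\Kop(w-H*w)\|_{L^2(L^2)}\preceq3\sqrt2\,\kappa^2\sigma X\le8\kappa^2N\sigma X .
\end{equation}

\emph{Step 4: energy.} Test \eqref{eq:w2} with $w$, and use Lemma~\ref{lem:coercive} together with $\ip{f(w)}w\le\Lambda\|w\|^2$. The right-hand sides of \eqref{eq:rho} and \eqref{eq:lag} add up to $20\kappa^2N\sigma X=X/(4\Lambda)$. Thus
\[
\tfrac12\|w(T)\|^2+\frac{X^2}{2\Lambda}\le\tfrac12\|w(0)\|^2+\frac{X^2}{4\Lambda}+C\data X,
\]
and so $\|w(T)\|+X\le C\data$. By \eqref{eq:p-bound} and \eqref{eq:E-bound}, the inputs of the filters \eqref{eq:v} and \eqref{eq:xi2} now have $L^2$ norms at most $C\data$. The Cauchy--Schwarz inequality gives $|\xi(T)|+|v(T)|\le C\data$. Returning to $u=w+p$ and $z^j=v^j+\ip u{\tilde P^j}$, and removing the weight, proves \eqref{eq:main}.
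\end{proof}

\begin{corollary}[Decay of the input and of the gradient]\label{cor:H1}
In Theorem~\ref{thm:transfer}, let $q=0$ and $\data=\|u_0\|+|\xi_0|+|z_0|$. Then $|p|+|\nabla p|\le C'e^{-ct}\data$ on $\overline D$ for all $t\ge0$. For a nominal plant,
\[
\|u(t)\|_{H^1(\Om)}\le C'(1+t^{-1/2})e^{-ct}\data,\qquad t>0 .
\]
The constant $C'$ does not depend on the plant.
\end{corollary}

\begin{proof}
The first bound holds because the profiles are fixed $C^1$ functions. For a nominal plant, \eqref{eq:w} and \eqref{eq:main} give $w_t+\mathcal Aw=g$ with $\|g(t)\|\le C'e^{-ct}\data$. Here $\mathcal A$ is self-adjoint and nonnegative, so the spectral theorem gives $\|e^{-s\mathcal A}\|_{L^2\to V}\le\Lambda^{1/2}(1+s^{-1/2})$. Apply Duhamel's formula on $[\max\{0,t-1\},t]$ and add $p$.
\end{proof}

\section{Output Feedback on Arbitrary Target Domains}\label{sec:main}

\subsection{Thin and wide layouts}

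It remains to construct fine layouts. There are two useful ways to do so.

\begin{theorem}[Main theorem]\label{thm:main}
Let $D\subset\R^n$, $n\ge2$, be a bounded, connected Lipschitz domain, and let $\Sigma_c,\Sigma_m\subset\partial D$ be nonempty and relatively open. Let $\eps>0$, $\lambda\ge0$, $c>0$ and $\Lambda\ge\max\{\eps,1/\eps\}$. There is a fine layout, and hence a controller \eqref{eq:z}--\eqref{eq:U} with the closed-form profiles \eqref{eq:P}, such that for every plant in $D$ satisfying Assumption~\ref{ass:plant} the closed loop is well posed and obeys \eqref{eq:main}. The constants $C$ and $\delta$ do not depend on the plant. The layout can be chosen to have either one of the following properties.
\begin{itemize}
\item[(a)] \emph{Thin layout.} The volume of $W_c\cup W_m$ is below any prescribed positive number, and $\ip p{\psi_j}\equiv0$ for all $j$. The same matrices and profiles then serve every admissible plant, and the controller is itself exponentially stable.
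\item[(b)] \emph{Wide layout.} The controller dimension, $\log C$ and $\log(1/\delta)$ are at most $(2+c)^K$, where $K$ depends only on $D,\Sigma_c,\Sigma_m,\eps,\lambda,\Lambda$. The controller matrices depend on $\Om$ only through the numbers $\ip{P^k_i}{\psi_j}$.
\end{itemize}
In particular, the nominal plant on $\Om=D$, with any partition of its boundary into Dirichlet and Neumann parts, is stabilized at rate $c$ by actuation on $\Sigma_c$ and sensing on $\Sigma_m$ alone.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:relay} and~\ref{prop:wellposed} and Theorem~\ref{thm:transfer}, it suffices to construct the layouts. Let $O_c$ be the union of $D$ and an open ball centered on $\Sigma_c$, so small that $O_c\cap\partial D\subset\Sigma_c$. This set is open and connected, and contains a point $o_c\notin\overline D$. Define $O_m$ and $o_m$ in the same way. We shall have $W_c\subset O_c$ and $W_m\subset O_m$. The \emph{cells} are the closed cubes $h(k+[0,1]^n)$, $k\in\mathbb Z^n$.

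(a) Call a cell \emph{reachable in $O_c$} if it is the last of a sequence of face-adjacent cells contained in $O_c$, the first of which is disjoint from $\overline D$. Let the $Q_j$ be the interiors of the cells contained in $D$ that are reachable both in $O_c$ and in $O_m$.

Any compact subset of $D$ lies, together with $o_c$, in a connected open set compactly contained in $O_c$. For small $h$, the cells meeting that open set are contained in $O_c$. They are connected through faces, and a cell containing $o_c$ misses $\overline D$. The same holds for $O_m$. So the selected cells eventually cover each compact subset of $D$, and $\omega\to0$ as $h\to0$.

Let $r=\theta h$ with $\theta<1/16$, and let $\mathbf 1=(1,\dots,1)$. Give the cell of index $k$ the actuator node $h(k+\frac14\mathbf 1)$ and the sensor node $h(k+\frac34\mathbf 1)$. Center the two balls of $Q_j$ at its nodes. Along a sequence of cells reaching $Q_j$ in $O_c$, join consecutive actuator nodes by segments. Place balls of radius $4r$ on this polygon at steps of at most $r/50$. Since $4r<h/4$, they form an $r$-chain whose tube stays in the cells used. Build the sensor chains in $O_m$ from the sensor nodes.

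At every point of an actuator polygon, at least $n-1\ge1$ coordinates are congruent to $h/4$ modulo $h$. Such a point is at distance at least $h/2>5r$ from every sensor node. Hence $W_c$ misses all sensor balls, and $\ip p{\psi_j}=0$ whatever $\Om$ is. The state matrix of \eqref{eq:z}--\eqref{eq:xi} is then block triangular, with the Hurwitz blocks $J$ and $\tilde J^T$ on its diagonal.

Within each cell, $W_c$ lies in $n$ boxes of volume $h(8r)^{n-1}$, and so does $W_m$. Thus
\[
|W_c\cup W_m|\le n(8\theta)^{n-1}(|O_c|+|O_m|).
\]
Choose $\theta$ to make this as small as prescribed. That fixes $\vartheta$ and $\kappa$. The layout is then fine for small $h$.

(b) In this part $K$ denotes constants with the stated dependence, and $h\le1/2$. Let the $Q_j$ be the interiors of all cells contained in $D$, and put both balls at the center of $Q_j$. Since $\partial D$ is Lipschitz, $|D\setminus\bigcup_jQ_j|\le Kh$, so $\omega\le Kh^{1/n}$.

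A bounded Lipschitz domain satisfies the John condition~\cite{martio}: each of its points is joined to a fixed center by a curve of bounded length, along which the distance to the boundary is at least a fixed multiple of the length traveled. Append a fixed path in $O_c$ from that center to $o_c$. We obtain $\theta\in(0,1/5]$ such that each $x\in D$ is joined to $o_c$ by a unit-speed curve $\pi:[0,s_x]\to O_c$ with $s_x\le K$ and $\dist(\pi(s),\partial O_c)\ge5\theta s$. Decrease $\theta$ so that $\theta(s_x+1)\le\dist(o_c,D)$ for all $x$, and so that the same statements hold for $O_m$.

If $x$ is the center of some $Q_j$, then also $\dist(\pi(s),\partial O_c)\ge h/2-s$. Treating $s\le h/4$ and $s\ge h/4$ separately gives $\dist(\pi(s),\partial O_c)\ge\theta(s+h)$. Take the balls $B(\pi(s),\theta(s+h))$, where $s+h$ decreases geometrically from $s_x+h$ to $h$, by a factor of at most $1+\theta/200$ at each step. They form an $r$-chain in $O_c$ with $r=\theta h/4$, and we can arrange $\ell\le K\log(1/h)$. Do the same in $O_m$.

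The ratio $\vartheta$ is independent of $h$ and $c$, so $\kappa\le K(1+c)$. The layout is therefore fine for $h=(2+c)^{-K}$ with $K$ large. With this choice, there is $M=(2+c)^K\ge2$ that bounds $\kappa$, $N$, $1/\sigma$, $1/r$, $2^\ell$ and $\sup_{m\ge1}\alpha/m$. The tube diameters are at most $K$, and $\log\rho\ge1/(8M)$. By Proposition~\ref{prop:relay}, each relay of order $m$ satisfies
\[
\text{defect}\le M^K\bigl[e^{-m/(8M)+K\sqrt{Mm}}+(KM/m)^m\bigr],\qquad\text{size}\le M^K2^me^{K\sqrt{Mm}} .
\]
If $m\ge M^{K_1}$ with $K_1$ large, these bounds are at most $e^{-m/(16M)}\le\sigma$ and $e^m$, respectively. Take
\[
m=\lceil M^{K_1}\rceil,\qquad G=e^m,\qquad\tilde m=\lceil32Mm\rceil,\qquad\tilde G=e^{\tilde m}.
\]
The sensor defects are then at most $e^{-2m}\le\sigma/G$, as required. The stated bounds follow from \eqref{eq:delta} and the polynomial form of $C$ in Theorem~\ref{thm:transfer}.
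\end{proof}

\emph{The plants of~\cite{vazquez}.} In a compatible pair $(\Om,D)$ of that paper, the actuated part of $\partial D$ is not shared with $\partial\Om$. Choose $\Sigma_c=\Sigma_m=\partial D\setminus\partial\Om$. The tubes then meet $\partial\Om$ only in the interface $\partial\Om\cap D$, where~\cite{vazquez} assumes actuation and sensing. A Dirichlet-actuated plant is admissible as it stands. For a Neumann-actuated plant, add $-u/\Lambda$ to the interface flux, using the trace measured there. This gives Assumption~\ref{ass:plant}(ii). So Theorem~\ref{thm:main}, with $\xi_0=z_0=0$ and $q=0$, yields an estimate of the form \eqref{eq:old} for these plants by output feedback.

\emph{Why the tubes must spread through $D$.} A ball $B\subset D$ whose closure misses $W_c$ is an admissible Dirichlet plant that receives no input. Estimate \eqref{eq:main} forces its first Dirichlet eigenvalue to be at least $\mu$, so its radius is at most $C_n\mu^{-1/2}$. The actuated set of any shape-independent design must therefore be dense in $D$ at that scale, although by part (a) its volume can be arbitrarily small.

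\subsection{Rough targets and variable reaction}

Theorem~\ref{thm:main} already allows rough Dirichlet plants inside a Lipschitz target. To control such a plant from a single patch, the target itself must be allowed to be rough.

\begin{corollary}[Rough targets]\label{cor:rough}
Let $D\subset\R^n$, $n\ge2$, be any bounded connected open set. Suppose that each of the relatively open sets $\Sigma_c,\Sigma_m\subset\partial D$ meets the closure of $\R^n\setminus\overline D$. Then Theorem~\ref{thm:main}, with the thin layout, holds for admissible plants with $\Gam_1=\emptyset$.
\end{corollary}

\begin{proof}
For the thin layout, the regularity of $D$ was used twice. It gave the points $o_c$ and $o_m$, which now exist by hypothesis. It also gave the Sobolev inequality in Lemma~\ref{lem:coercive}. For $w\in H^1_0(\Om)$, the zero extension of $w|w|$ is in $W^{1,1}(\R^n)$, and it vanishes with its gradient outside $\Om$. We may therefore replace $S_D$ by the Sobolev constant of $\R^n$.
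\end{proof}

\begin{proposition}[Variable reaction]\label{prop:variable}
Let $\lambda\in L^\infty(D)$ be a known real function, and replace $\lambda$ by $\|\lambda\|_\infty$ in \eqref{eq:kappa}. Then Theorem~\ref{thm:main} with the thin layout, and Corollary~\ref{cor:rough}, remain true, except that the profiles are no longer given by \eqref{eq:P}.
\end{proposition}

\begin{proof}
Sections~\ref{sec:framework} and~\ref{sec:stability} use only the boundedness of $\lambda$. It suffices to show that, in the tube $W$ of a chain and for a fixed lag, the infimum of the defects of relays for $\phi$ tends to zero as $m\to\infty$. We argue by duality, as in~\cite{lax}. Extend $\lambda$ by zero, and suppose that the infimum is at least $\eta>0$ along a sequence of orders.

With $P_0=P_{m+1}=0$, the components of $J^TP-LP$ are $\nu(P_{i+1}-P_i)-(L+c)P_i$. Let $P_1,\dots,P_m$ range over $C_c^\infty(W)$. The Hahn--Banach theorem gives $g_0,\dots,g_m\in L^2(W)$, of norm at most $1$ and vanishing outside $D$, such that $\int\phi g_m\ge\eta$ and
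\[
\nu(g_{i-1}-g_i)=(L+c)g_i\quad\text{in distributions on }W,\qquad1\le i\le m .
\]
Define $g(t)=g_{m-i}$ for $i\le\nu t<i+1$. For $\varphi\in C_c^\infty(W)$, uniformly in $t\in[0,\tau)$,
\[
\int_Wg(t)\varphi=\int_Wg_m\varphi+\int_0^t\!\int_Wg(s)(L+c)\varphi\,ds+O(1/\nu).
\]
Along a subsequence, $g\rightharpoonup g^*$ in $L^2((0,\tau)\times W)$ and $g_m\rightharpoonup g^0$ in $L^2(W)$. The limits satisfy this identity without the error term for almost every $t$. Hence $g^*_t=(L+c)g^*$, and by interior regularity $g_t^*$ and $\nabla^2g^*$ are locally square integrable. Also $g^*=0$ on $(0,\tau)\times B(x_0,r_0)$.

For the heat operator with a bounded potential, a solution with this regularity that vanishes on an open subcylinder of full height vanishes on the whole connected cylinder~\cite{saut}. So $g^*=0$, and the identity gives $g^0=0$. This contradicts $\int\phi g^0\ge\eta$.
\end{proof}

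\section{Conclusions}\label{sec:conclusions}

For the constant-coefficient reaction-diffusion equation on a bounded Lipschitz domain in dimension at least two, closed-form output feedback requires neither a canonical target, nor collocated sensing, nor a simulated PDE. Any two open boundary patches suffice. With the thin layout, one controller stabilizes all admissible plants inside the target at a prescribed rate, with a common prefactor.

The constants are far from practical. For the thin layout, \eqref{eq:defect} certifies only orders that are exponential in the number of balls in a chain, and \eqref{eq:size} is exponential in the order. The wide layout has polynomial dimension, but we have not optimized its exponent. We do not know whether a controller that is independent of the shape can have polynomial dimension, or whether large uncertainty can be tolerated on the tubes themselves.

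\end{document}
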